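# How aggregation limits possibilistic instance-based learning of noise-free concepts

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Hüllermeier's learning method PossIBL, each stored case is extrapolated over a range set by its nearest differently labeled case, and a t-conorm combines the resulting degrees of support. We study how far the choice of t-conorm can improve the method, for two classes, noise-free labels and random tie-breaking. With a flat kernel, the t-conorm matters only through the number $K$ of votes at which it saturates. The worst limiting error in $\mathbb R^d$, $d\ge2$, is of order $1/K$. Thus the method is universally consistent exactly if $K=\infty$, and its original convergence theorem, which concerns $K=1$, is false as stated. For every $C^2$ boundary in the interior of the cube and every density bounded above and below, the error after $n$ observations is of exact order
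$$\max\{n^{-1/d}K^{-(d-1)/(2d)},\;n^{-2/(d+1)}\}.$$
The second term is the minimax rate. Under the same assumptions, a triangular kernel and a standard family of t-conorms realize every exponent between $1/d$ and $2/(d+1)$. For $K=\infty$ we also prove a dimension-free error bound that no learner can improve by more than a constant factor in the worst case.

*Keywords:* Possibility theory; Instance-based learning; Triangular conorms; Nearest neighbor classification; Lower bounds; Minimax rates

## 1. Introduction

A learner that reasons from stored cases must decide what several agreeing cases are worth. It may rely on the strongest of them, add up their contributions, or let the evidence grow until it reaches a ceiling. In possibilistic instance-based learning, introduced by Hüllermeier [9] under the name PossIBL, this decision is the choice of a t-conorm. The method also *discounts* each case, restricting its influence according to its distance from the cases with another label.

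The theory in [9] treats discounted cases combined by the maximum. Following [1], it asserts convergence for arbitrary distributions and polynomial learnability for bounded densities. Other t-conorms are compared experimentally, and the accuracy is found to vary rather little. This leaves open how much can be gained or lost through the aggregation.

We answer this question for two classes, noise-free labels and random tie-breaking, the setting of the theorems in [9]. Our results are as follows.

- For a flat kernel, a t-conorm that saturates after $K$ votes has worst-case limiting error between $1/(44K)$ and $1/(2K)$ in $\mathbb R^d$, $d\ge 2$. One that never saturates learns every Borel concept under every distribution (Theorem 3). For concepts whose boundary has probability zero, we characterize the kernels that are consistent with the maximum and with each continuous Archimedean t-conorm (Theorem 5).
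- The flat rule without saturation satisfies an error bound in every separable metric space. The bound is minimax optimal up to an absolute constant (Theorem 6).
- For smooth boundaries and densities bounded above and below, we determine the learning curve of the flat rule jointly in $n$ and $K$ (Theorem 9). For graded kernels with $C^2$ boundaries, the exponent varies continuously with the t-conorm up to a critical parameter and is constant beyond it (Theorem 11).

For example, on a smooth planar problem the maximum needs of the order of $\varepsilon^{-2}$ cases to reach error $\varepsilon$. The probabilistic sum, applied to the same flat kernels, needs only $\varepsilon^{-3/2}$, and no learner does better in the worst case. Discounting is essential for this gain (Proposition 12).

Section 2 describes the method and earlier work. Section 3 deals with consistency, Section 4 with the dimension-free bound, and Section 5 with smooth concepts. Section 6 gives a summary.

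## 2. Background on possibilistic extrapolation

### 2.1. Discounted cases

Let $\mathcal X$ be a separable metric space. We write $|x-y|$ for the distance and $B(x,r)$ for open balls. A *problem* consists of a Borel probability measure $\mu$ and a Borel partition $\mathcal X=C_0\cup C_1$, which assigns each point $x$ a label $\lambda(x)$. The boundary of $C_1$ in $\mathcal X$ is denoted by $\Gamma$. A point is a *friend* of $z$ if it has the label of $z$, and an *enemy* otherwise.

The cases $x_1,\dots,x_n$ and the query $x_0$ are independent with law $\mu$. Let $\rho_i\in(0,\infty]$ be the distance from $x_i$ to its nearest enemy among the cases. We call $|z-x_i|/\rho_i$ the *relative distance* of $x_i$ from $z$. The support of a label is
$$\delta_z(\lambda)=\bigoplus_{i:\ \lambda(x_i)=\lambda}\varphi\bigl(|z-x_i|/\rho_i\bigr). \tag{1}$$
Here $\oplus$ is a t-conorm. The *kernel* $\varphi:[0,\infty)\to[0,1]$ is nonincreasing and right-continuous, with $\varphi(0)>0$ and $\varphi(r)<1$ for $r>0$. The label with the larger support is predicted, and ties are decided by a fair coin. The probability of misclassifying $x_0$ is $R_n$.

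In [9], a case gives full support to its label at its own location. Adding this convention changes none of our results: it can only help, and it affects a null set of the queries used in our lower bounds for (1).

A case $x_i$ *covers* $z$ if $|z-x_i|<\rho_i$. Let $N^+(z)$ and $N^-(z)$ count the friendly and the enemy cases that cover $z$.

### 2.2. Aggregation operators

Consider first the *flat* kernel $\varphi=a\,\mathbb I_{[0,1)}$ with $0<a<1$. The sequence $0,\ a,\ a\oplus a,\dots$ increases strictly up to some index $K\in\{1,2,\dots,\infty\}$ and is constant afterwards. Hence (1) compares
$$\min\{N^+,K\}\quad\text{with}\quad\min\{N^-,K\}.$$
We call $K$ the *saturation index* and write $R_{n,K}$ for the error. The maximum has $K=1$ and gives the rule analyzed in [9, Section 5.2]. The Łukasiewicz t-conorm has $K=\lceil1/a\rceil$, and the probabilistic sum has $K=\infty$.

For other kernels we use the standard representation of continuous Archimedean t-conorms [10]. Each has a continuous, strictly increasing generator $G:[0,1]\to[0,\infty]$ with $G(0)=0$ and
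$$G(s_1\oplus\dots\oplus s_m)=\min\{G(1),\,G(s_1)+\dots+G(s_m)\}.$$
The t-conorm is *strict* if $G(1)=\infty$ and *nilpotent* otherwise. Put $\omega=G\circ\varphi$. The *weight* of a case is the value of $\omega$ at its relative distance, and $W^+(z)$ and $W^-(z)$ are the total weights of the friendly and the enemy cases. A strict t-conorm simply compares $W^+$ with $W^-$.

### 2.3. Related work

Balls bounded by the nearest enemy go back to Reilly, Cooper and Elbaum [17]. Class cover catch digraphs [16] select some of these balls and classify by the smallest relative distance; they are consistent for strictly separated classes. Wang, Neskovic and Cooper [19] use relative distances to all cases. Gottlieb, Sharabi and Weiss [7] prove consistency of condensed versions for atomless distributions and countably piecewise continuous labelings.

The closest rule to the accumulating form of (1) is that of Anthony and Ratsaby [2]. They add graded contributions from all balls containing the query and derive margin-based generalization bounds. We claim no novelty for the rules themselves. To our knowledge, neither their exact learning curves nor the dependence on the aggregation has been determined before.

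The minimax rates for smooth boundaries are classical [11,12]; see [6,15] for recent work on noise-free classification. Distribution-dependent bounds for $k$NN in metric spaces are given in [3].

Our proofs borrow three known devices: leave-one-out symmetrization [8], Stone's angle argument [18] (applied to nearest enemies in [5]), and the "unavoidable families" of set estimation [14]. We also use repeatedly that a binomial variable $Y$ with mean $m$ satisfies
$$\Pr(Y\le m/2)\le\min\{4/m,\ e^{-m/8}\}. \tag{2}$$

## 3. Consistency

### 3.1. Counting the covering cases

On average, a query is covered by at most one enemy, whatever the space and the sample size.

**Lemma 1.** *For every Borel set $A$, the expected number of cases in $A$ that are enemies of $x_0$ and cover $x_0$ is at most $\mu(A)$. In particular, $\mathbb E N^-(x_0)\le1$.*

**Proof.** Among $x_0,\dots,x_n$, write $i\to j$ if $x_j$ is an enemy of $x_i$ that is strictly closer to $x_i$ than all its other enemies. An enemy $x_i$ covers $x_0$ exactly if $i\to0$. Each $i$ has at most one outgoing arrow. By exchangeability, the expectation in question is
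$$\frac1{n+1}\,\mathbb E\sum_{i,j}\mathbb I\{x_i\in A,\ i\to j\}\le\mu(A).\qquad\square$$

**Lemma 2.** *For every problem in $\mathbb R^d$ and every integer $k\ge1$, $\Pr(N^+(x_0)<k)\to0$.*

**Proof.** Compute the radii in the enlarged sample $x_0,\dots,x_n$, and put $B_i=B(x_i,\rho_i)$. Let $A$ be the set of indices $j$ such that $x_j$ lies in at most $k$ of these balls. A ball contains no sampled enemy of its center, and its radius does not depend on the friends of the center. By exchangeability, $\Pr(N^+(x_0)<k)=\mathbb E|A|/(n+1)$.

By double counting, at least half of the indices $i\in A$ are such that $B_i$ contains at most $2k$ points indexed by $A$. Go through these indices in order of decreasing radius, and select $i$ if $x_i$ lies in no ball selected before. The selected set $I$ satisfies
$$|A|\le4k|I|,\qquad |x_i-x_l|\ge\max\{\rho_i,\rho_l\}\quad(i\ne l\text{ in }I).$$
If two selected points have a common nearest enemy, they therefore subtend an angle of at least $60^\circ$ there. So a point is the nearest enemy of at most $\gamma_d$ selected points, where $\gamma_d$ depends only on $d$.

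Given $\varepsilon>0$, choose compact sets $F_\lambda\subseteq C_\lambda$ whose union $F$ has mass at least $1-\varepsilon$. They are at distance at least some $\eta>0$. The selected points in $F$ with $\rho_i\ge\eta$ are $\eta$-separated, so their number is bounded independently of $n$. Every other selected point lies outside $F$ or has its nearest enemy outside $F$. Consequently $\limsup\mathbb E|I|/(n+1)\le(1+\gamma_d)\varepsilon$. $\square$

### 3.2. Flat kernels

**Theorem 3.**

(a) *For every problem in $\mathbb R^d$, $\limsup_n R_{n,K}\le1/(2K)$. In particular, $R_{n,\infty}\to0$.*

(b) *For every $K<\infty$ there is a problem on $[0,1]^2$ with $\liminf_n R_{n,K}\ge1/(44K)$. Its concept is a rectangle, and $\mu$ is supported at distance $1/4$ from $\Gamma$.*

**Proof.** (a) Let $K<\infty$. If $N^+\ge K$, an error requires $N^-\ge K$ and a lost coin toss. The claim follows from Lemmas 1 and 2 and Markov's inequality. For $K=\infty$, use $R_{n,\infty}\le\Pr(N^+<k)+1/k$ and let first $n$ and then $k$ grow.

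(b) Let $C_1=[0,1]\times[1/2,1]$. Spread mass $1/(4K)$ uniformly over $[0,1]\times\{1/4\}$ and the remaining mass uniformly over $[0,1]\times\{3/4\}$. Fix $z=(s,1/4)$ with $0<s<1$, put $\ell=K/n$, and let $n$ be large.

With probability $(1-1/n)^n\to1/e$, no friendly case has its abscissa within $2\ell$ of $s$. Given this event, every enemy case with abscissa in $(s-\ell,s+\ell)$ covers $z$. Their number is binomial with mean at least $K$, so it is at least $K$ with probability at least $1/2$. By Fatou's lemma,
$$\liminf_n\ \Pr\bigl(x_0\in C_0,\ N^-(x_0)\ge K\bigr)\ge\frac1{8eK}. \tag{3}$$
On this event the rule errs with probability at least $1/2$, and $16e<44$. $\square$

**Remark 4.** Theorem 3 of [9] asserts that, for any $\mu$, the union of the positive balls eventually lies in an arbitrarily small neighborhood of $C_1$, with high probability and up to a set of arbitrarily small mass. Inequality (3) with $K=1$ contradicts this. The proof in [9] takes the unions of the positive and the negative balls to be disjoint, but they overlap already for one case of each label. Our example has no density, so it does not contradict the statement of Theorem 4 of [9].

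### 3.3. General kernels

Fix $d\ge2$. We call (1) *consistent* if $R_n\to0$ for every problem on $[0,1]^d$ with $\mu(\Gamma)=0$.

**Theorem 5.** *The rule (1) is consistent*

(a) *for the maximum, if and only if $\varphi(0)>\varphi(1-)$;*

(b) *for a nilpotent t-conorm, if and only if $\varphi(1-)=0$;*

(c) *for a strict t-conorm, if and only if $\varphi(1)=0$ or $\int_0^1\omega(r)r^{d-1}\,dr=\infty$.*

**Proof.** *Sufficiency.* Fix $z\notin\Gamma$ in the support of $\mu$, and $u>0$ such that $B(z,u)$ contains no enemy of $z$. The distance $s_n$ from $z$ to the nearest case tends to zero almost surely. Once $s_n<u$, every enemy case has $\rho_i\le|x_i-z|+s_n$. Its relative distance is then at least $\theta_n=u/(u+s_n)$, and $\theta_n\to1$. A case in $B(z,u/2)$ has relative distance at most $2|x_i-z|/u$. So for each $r>0$, the number of friendly cases with relative distance below $r$ tends to infinity.

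In (a), the support of the correct label therefore tends to $\varphi(0)$, while that of the wrong label has upper limit at most $\varphi(1-)$.

In (b) and (c), $W^+\to\infty$. If $\varphi(1)=0$, then eventually $W^-\le N^-\omega(\theta_n)$. By Lemma 1, $W^-(x_0)$ is then bounded in probability, and it tends to zero in probability if $\varphi(1-)=0$. This settles (b) and the first alternative in (c).

For the second alternative, note that eventually $W^-\le n\,\omega(1/2)$. The derivative of Lebesgue measure with respect to $\mu$ is finite $\mu$-almost everywhere [13, Theorem 2.12]. Thus $\liminf_{r\to0}\mu(B(z,r))/r^d>0$ for almost every $z$. For such $z$, monotonicity of $\omega$ gives
$$\int_{B(z,u/2)}\omega(2|x-z|/u)\,d\mu(x)=\infty,$$
and $W^+/n\to\infty$ by the law of large numbers.

*Necessity.* If the condition in (a) fails, then $\varphi$ is constant on $[0,1)$, and one covering enemy gives the wrong label the largest attainable support. If the condition in (b) fails, then $\lceil G(1)/\omega(1-)\rceil$ covering enemies do so. In both cases (3), with the example embedded in $[0,1]^d$, rules out consistency.

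If the condition in (c) fails, then $\omega(1+\eta)>0$ for some $\eta>0$. Take a point $x^*$ and a ball $B$ in the cube with $\operatorname{diam}B\le\eta\operatorname{dist}(x^*,B)$. Let $C_1$ be a small neighborhood of $x^*$. Put mass $1-\varepsilon$ at $x^*$ and spread mass $\varepsilon$ uniformly over $B$. For $z\in B$, almost surely,
$$\liminf\frac{W^-}n\ge(1-\varepsilon)\,\omega(1+\eta),\qquad
\limsup\frac{W^+}n\le\frac{\varepsilon}{\operatorname{vol}B}\int_B\omega\bigl(|x-z|/\sqrt d\bigr)\,dx.$$
The integral is bounded uniformly in $z$. For small $\varepsilon$, every $z\in B$ is thus eventually misclassified. $\square$

The experiments in [9] use an exponential modifier. If discounting is read as capping the support that a case lends at the location of any enemy, this gives $\varphi(r)=b^r$ with $0<b<1$. For the strict members of the Frank family, $\omega$ then has only a logarithmic singularity. Hence the maximum is the *only* consistent member of that family for this kernel. For the flat kernel, the consistent members are exactly the strict ones.

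## 4. A dimension-free bound

Call a friend $x$ of $z$ a *witness* for $z$ if the enemies of $z$ in the closed ball of radius $|x-z|$ around $x$ form a $\mu$-null set. Let $v(z)$ be the mass of all witnesses for $z$. A sampled witness covers $z$ almost surely, however far away it is.

**Theorem 6.**

(a) *For every problem on a separable metric space and every $s>0$,*
$$R_{n,\infty}\le\mu\{v\le s\}+\frac6{ns}.$$

(b) *Let $F:(0,1/4)\to[0,1]$ be nondecreasing. Let $\mathcal P_F$ consist of all problems, on all such spaces, with $\mu\{v\le s\}\le F(s)$ for $0<s<1/4$. Put*
$$\varepsilon=\min\Bigl\{1,\ \inf_{0<s<1/4}\bigl(F(s)+1/(ns)\bigr)\Bigr\}.$$
*Then $R_{n,\infty}\le6\varepsilon$ on $\mathcal P_F$. Every learner has error at least $\varepsilon/128$ on some problem in $\mathcal P_F$, even if it knows $\mathcal X$ and $\mu$.*

**Proof.** (a) An error requires $N^+\le ns/2$ or $N^-\ge ns/2$. If $v(x_0)>s$, the first event has conditional probability at most $4/(ns)$ by (2). The second has probability at most $2/(ns)$ by Lemma 1.

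(b) The upper bound follows from (a). For the lower bound, let $m=\max\{1,\lfloor n\varepsilon/8\rfloor\}$, so that $n\varepsilon/16\le m\le n$. In $\mathbb R^m\times\mathbb R$, consider the points
$$a_j=(e_j,2),\qquad b_j=(e_j,-2),\qquad z_j=(e_j,0)\qquad(1\le j\le m).$$
Give each $z_j$ mass $1/(2n)$ and divide the rest equally among the other points. Label the $a_j$ with 1, the $b_j$ with 0, and the $z_j$ arbitrarily.

Every $a_i$ is a witness for every $a_j$, and likewise for the $b_j$, so these points have $v\ge1/4$. One of $a_j,b_j$ is a witness for $z_j$, so $v(z_j)\ge1/(4m)$. Thus $\mu\{v\le s\}=0$ for $s<1/(4m)$. If $1/(4m)\le s<1/4$, then $2\le m\le n\varepsilon/8$, and
$$\mu\{v\le s\}\le m/(2n)\le\varepsilon-4m/n\le F(s).$$
So every labeling gives a problem in $\mathcal P_F$.

Now label the $z_j$ by independent fair coins. Each $z_j$ is missing from the sample with probability at least $1/2$, and its label must then be guessed. The average error is at least $m/(8n)\ge\varepsilon/128$. $\square$

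**Remark 7.** No such bound holds for $k$NN. Take $a=0$, $b=e_0$ and $z_j=0.6e_0+0.7e_j$ for $1\le j\le m$, with masses $1/6$, $2/3$ and $1/(6m)$. Only $b$ has label 0. Since $a$ is a witness for each $z_j$, we have $v\ge1/6$ and $R_{n,\infty}\le36/n$. However, the nearest cases to an unseen $z_j$ are the copies of $b$, and they form a majority of the sample with high probability. As $n\to\infty$ and $m/n\to\infty$, $k$NN has error at least $1/6-o(1)$ for every choice of $k$.

## 5. Learning curves for smooth concepts

### 5.1. Setting and local geometry

Let $\mathcal X=[0,1]^d$, $d\ge2$ and $1<\alpha\le2$. The *depth* of $z$ is $u(z)=\operatorname{dist}(z,\Gamma)$. A problem is *$\alpha$-smooth*, with parameters $\beta,L,M\ge1$ and $0<r_0\le1$, if the following conditions hold.

- **(S1)** $\mu$ has a density between $1/\beta$ and $\beta$.
- **(S2)** $\Gamma\ne\emptyset$, and $\operatorname{vol}\{z:u(z)\le t\}\le Lt$ for all $t>0$.
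- **(S3)** For each $b\in\Gamma$, $B(b,r_0)\subseteq\mathcal X$, and there is a unit vector $\nu$ with the following property. For $|y|<r_0$, the point $b+y$ is in $C_1$ if $\langle y,\nu\rangle>M|y|^\alpha$, and in $C_0$ if $\langle y,\nu\rangle<-M|y|^\alpha$.

This covers concepts bounded by finitely many disjoint closed hypersurfaces of class $C^{1,\alpha-1}$ in the interior of the cube. The density need not be continuous.

Below, $c$ and $C$ are positive constants that may change from line to line. They depend only on $d$, $\alpha$, the parameters, and the function $\omega$ where one is given. They never depend on $n$ or $K$. We assume that $n$ exceeds a constant of the same kind. Fix $0<r_1\le r_0/3$ with $2Mr_1^{\alpha-1}\le1/4$, and put $\kappa=r_1/(16Md)$.

Let $k_\alpha=n^{2(\alpha-1)/(\alpha+d-1)}$. With each real $k\in[1,k_\alpha]$ we associate three lengths,
$$t=n^{-1/d}k^{-(d-1)/(2d)},\qquad w=t\sqrt k,\qquad h=tk.$$
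They satisfy
$$ntw^{d-1}=1,\qquad w^2=th,\qquad w^\alpha\le t,\qquad h\le1,\qquad w\le n^{-1/(2d)}. \tag{4}$$
The third relation is equivalent to $k\le k_\alpha$ and implies the last two. Intuitively, a ball of radius $h$ protrudes into the other class in a cap of depth $t$ and width $w$, and about $k$ cases have nearly the same cap.

For a point $z$ with depth $0<u\le r_1$ we use *local coordinates*. Their origin is $z$, and the last axis points from a nearest point of $\Gamma$ toward $z$.

**Lemma 8.** *Every $\alpha$-smooth problem has the following properties.*

(a) *For $0<s\le r_1$, $\mu\{0<u\le s\}\ge cs$. For nonincreasing $f\ge0$, $\int f(u(z))\,d\mu(z)\le\beta L\int_0^\infty f$.*

(b) *With probability at least $1-Ce^{-cn}$, every $z$ of depth above $r_1/2$ has $N^+\ge1$ and $N^-=0$.*

(c) *In local coordinates at $z$, a point $y$ with $|y|\le r_1$ is*
$$\text{a friend if }\ y_d>-\tfrac34u+2M\bigl(t+|y|^2/h\bigr),\qquad
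\text{an enemy if }\ y_d<-\tfrac54u-2M\bigl(t+|y|^2/h\bigr).$$

**Proof.** (a) Fix $b\in\Gamma$. For $\xi\perp\nu$ with $|\xi|\le r_1$, the points $b+\xi\pm r_1\nu$ have different labels. The segment between them meets $\Gamma$ and so contains an interval of length $s$ of points with depth at most $s$. Integrate over $\xi$, noting that $\Gamma$ is null by (S2). The second claim follows from $\mu\{u\le s\}\le\beta Ls$.

(b) Put $r=r_1/2$ and divide $\mathcal X$ into a fixed number of equal cubes of diameter below $r/4$. With the stated probability, each cube contains a case. A case in the cube of $z$ is a friend and covers $z$.

Suppose that an enemy $x$ covers $z$. Let $z'$ lie on the segment from $z$ to $x$, at distance $r/2$ from $z$. The ball $B(z',r/2)$ lies in both $B(z,r)$ and $B(x,|x-z|)$, and it contains a cube. It therefore contains a friendly case that is closer to $x$ than $z$ is, a contradiction.

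(c) Let $b$ be the nearest point of $\Gamma$. The ball $B(z,u)$ consists of friends. Since $\alpha>1$, (S3) determines the label of $b+s\theta$ for small $s>0$ whenever $\langle\theta,\nu\rangle\ne0$. Hence $\langle\theta,\nu\rangle$ cannot take both signs on the half-space $\theta_d>0$, which forces $\nu=\pm e_d$.

Distinguishing $|y|\le w$ and $|y|>w$ in (4) gives $|y|^\alpha\le t+|y|^2/h$. The offset of $y$ from $b$ is $y+ue_d$, and
$$M|y+ue_d|^\alpha\le2M(u^\alpha+|y|^\alpha)\le u/4+2M(t+|y|^2/h).$$
Now apply (S3). $\square$

We need two further observations. First, let $s>0$ and consider the closed ball with center $(\xi,\pm s)$ whose boundary passes through the origin. Its points satisfy $|y|^2\le2|y||\xi|\pm2sy_d$, and therefore
$$\pm y_d\ge\frac{|y|^2}{4s}-\frac{|\xi|^2}s. \tag{5}$$

Second, our lower bounds condition on a set $D$ of friends being *empty*, that is, containing no case. If $\mu(D)\le C/n$, this event has probability at least $c$. Given the event, the cases are independent, with a density that is zero on $D$ and lies between $1/\beta$ and $2\beta$ elsewhere.

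### 5.2. The cost of saturation

**Theorem 9.** *For $1\le K\le\infty$, put*
$$\tau=\max\bigl\{n^{-1/d}K^{-(d-1)/(2d)},\ n^{-\alpha/(\alpha+d-1)}\bigr\}.$$

(a) *Every $\alpha$-smooth problem has $R_{n,K}\le C\tau$.*

(b) *If $\alpha=2$ or $K\le k_\alpha$, every $\alpha$-smooth problem has $R_{n,K}\ge c\tau$.*

(c) *If $L$, $M$ and $1/r_0$ are large enough, every learner has error at least $cn^{-\alpha/(\alpha+d-1)}$ on some $\alpha$-smooth problem. The worst-case value of $R_{n,K}$ is then of order $\tau$ for all $\alpha$ and $K$.*

The lower bound in (c) is the classical one [11,12]. We include its proof to cover our class of problems.

**Proof.** (a) Take $k=\min\{K,k_\alpha\}$, so that $t=\tau$. Queries of depth below $9Mt$ have mass at most $Ct$, and those of depth above $r_1$ are handled by Lemma 8(b). So let $9Mt\le u\le r_1$. By Lemma 8(c), the set
$$P=\{y:\ |y|\le r_1,\ y_d\ge-u/2+2M|y|^2/h\}$$
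consists of friends. We estimate three kinds of covering cases.

*Friends.* Let $x=(\xi,s)$ with $\kappa h/2\le s\le\kappa h$ and $|\xi|\le\kappa\sqrt{uh}$. The closed ball around $x$ through the origin has diameter at most $4\kappa\le r_1$, and by (5) it lies in $P$. Thus $x$ is a witness. By (4), the expected number of cases in this cylinder is at least
$$cnh(uh)^{(d-1)/2}\ge c_1k\sqrt{u/t},$$
where we may take $c_1\le1$. By (2), $N^+>c_1k/2$ except with probability $\exp(-c\sqrt{u/t})$.

*Enemies of depth above $h$.* Such a case is at distance at least $u+h$ from $z$. If it covers $z$ and lies in the unit direction $\theta$, then there is no friendly case in the ball
$$B_\theta=\{y:\ |y|^2<2(u+h)\langle y,\theta\rangle\}.$$
Put $\ell=\sqrt{uh}$ and $\ell'=\min\{u,\ell\}$. Then $\ell'\ge t$ and $\ell^2\le(u+h)\ell'$. For $\sigma\in\{-1,1\}^d$, define the box
$$Q_\sigma=\{y:\ \sigma_jy_j\in[\kappa\ell/2,\kappa\ell]\text{ for }j<d,\ \ \sigma_dy_d\in[\kappa\ell'/2,\kappa\ell']\}.$$
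Its points have $|y|^2\le d\kappa^2\ell^2$ and $y_d\ge-\kappa u$, so $Q_\sigma\subseteq P$. If $\sigma$ is the sign pattern of $\theta$, they also satisfy
$$2(u+h)\langle y,\theta\rangle\ge\kappa(u+h)\ell'\ge\kappa\ell^2>|y|^2.$$
Thus every $B_\theta$ contains one of these $2^d$ boxes. Each box has $n\mu(Q_\sigma)\ge cn\ell^{d-1}\ell'\ge c\sqrt{u/t}$. The probability that an enemy of depth above $h$ covers $z$ is therefore at most $2^d\exp(-c\sqrt{u/t})$.

*Enemies of depth at most $h$.* By Lemma 1, the probability that at least $c_1k/2$ of them cover the random query is at most $2\beta Lh/(c_1k)=Ct$.

By Lemma 8(a), the first two exceptional probabilities also integrate to at most $Ct$. Outside the three exceptional events, $N^-<c_1k/2<\min\{N^+,K\}$, and the prediction is correct.

(b) We first show the following.

*Claim.* For each constant $J\ge1$ there is a constant $k_0$ with this property. If $k_0\le k\le k_\alpha$ and $0<u(z)\le t$, there is a set $D$ of friends with $\mu(D)\le C/n$ such that
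$$\Pr\bigl(N^-(z)\ge Jk\mid D\text{ empty}\bigr)\ge3/4. \tag{6}$$
Here $C$ may depend on $J$.

By Lemma 8(c), friends with $|y|\le r_1$ satisfy
$$y_d\ge-4Mt-2M|y|^2/h. \tag{7}$$
Consider the cylinder
$$Z=\{(\xi,-s):\ \kappa h/2\le s\le\kappa h,\ |\xi|\le Aw\}.$$
For fixed $A$ and large $n$, we have $Aw\le\kappa$ and $n\mu(Z)\ge cA^{d-1}k$. Choose $A$ so that the last quantity is at least $16Jk$. On $Z$,
$$2M|y|^2/h\le s/8+2MA^2t\qquad\text{and}\qquad s\ge\kappa kt/2.$$
For $k\ge k_0$, the points of $Z$ therefore violate (7) and are enemies.

The closed balls through the origin with centers in $Z$ lie in $\{|y|\le r_1\}$. By (5), their points satisfy
$$y_d\le2A^2t/\kappa-4M|y|^2/h.$$
Together with (7), this confines the friends in these balls to a region $|y|\le Cw$, $|y_d|\le Ct$. Let $D$ be the set of friends in that region, so that $\mu(D)\le Ctw^{d-1}=C/n$. If $D$ is empty, every case in $Z$ covers $z$, and (2) gives (6). This proves the claim.

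If $K\le k_\alpha$, apply the claim with $J=1$ and $k=\max\{K,k_0\}$, so that $t\ge c\tau$. Every query with $0<u\le t$ has $N^-\ge K$ with probability at least $c$. On this event it is misclassified with probability at least $1/2$. Lemma 8(a) gives the assertion.

It remains to treat $\alpha=2$ and $K>k_2$. Take $k=k_2$, so that $h=1$ and $t=w^2=1/k=\tau$. Let $0<u\le t$. For $\sigma\in\{-1,1\}^{d-1}$, consider the box given by
$$\sigma_jy_j\in[w,2w]\quad(j<d),\qquad y_d\in[-2A_0t,-A_0t].$$
Choose $A_0>4M+8Md$ with $2^{d-1}e^{-A_0/\beta}\le1/4$. For large $n$, the points of these boxes have $|y|^2\le4dt$ and are enemies by (7). Given that $D$ is empty, all boxes contain a case with probability at least $3/4$.

Suppose that they do, and that a friendly case $x=(\xi,s)$ covers $z$. Take a case $y$ in the box with the sign pattern of $\xi$. From $|x|<|x-y|$ we obtain
$$w|\xi|-2A_0\sqrt d\,t\le\langle x,y\rangle<|y|^2/2\le2dt.$$
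Hence $|\xi|\le Cw$. The conditional expectation of the number of cases in this tube is at most $C'nw^{d-1}=C'k$, where $C'\ge1$ does not depend on $J$.

Take $J=4C'$. By Markov's inequality and (6), we have $N^+<Jk\le N^-$ with conditional probability at least $1/4$. On this event the rule errs with probability at least $1/2$, and Lemma 8(a) again gives the assertion.

(c) Let $\mu$ be uniform and $w=n^{-1/(\alpha+d-1)}$. Start from the ball of radius $1/4$ at the center of the cube. On its boundary, choose at least $cw^{1-d}$ disjoint caps of diameter $w$. Over each cap, a fair coin decides whether to add a rescaled copy of a fixed smooth bump, of height $cw^\alpha$.

The resulting radial functions are uniformly bounded in $C^{1,\alpha-1}$, so the problems are $\alpha$-smooth with common parameters. For a suitable height constant, each bump has volume between $c/n$ and $1/(2n)$. It contains no case with probability at least $1/2$, and its label must then be guessed. The average error is at least $cw^{1-d}/n=cw^\alpha$. $\square$

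The probabilistic sum thus attains the minimax rate for all $1<\alpha\le2$ at once, with no tuning and no logarithmic loss. By (b), further smoothness does not help. Even for a ball under the uniform distribution, no t-conorm takes the flat kernel beyond $n^{-2/(d+1)}$.

### 5.3. Graded kernels

We say that a rule with a strict t-conorm has *order* $p$ if $\varphi(1)=0$ and
$$c(1-r)^p\le\omega(r)\le C(1-r)^p\qquad(0\le r<1).$$
An example is the triangular kernel $a(1-r)_+$, $0<a<1$, with the Aczél–Alsina t-conorm generated by $G(s)=(-\ln(1-s))^p$. This family equals the probabilistic sum at $p=1$ and tends to the maximum as $p\to\infty$ [10].

In this subsection, $\alpha=2$ and $p\ge1$. Put $q=p+(d-1)/2$. Let $\Lambda=\ln n$ if $p=1$, and $\Lambda=1$ otherwise.

For a query $z$ with $0<u\le r_1/2$, (S3) provides two open balls of radius $r_1$ that touch at the nearest point of $\Gamma$. One of them, $B^+$, consists of friends, and the other, $B^-$, of enemies. Their centers $o^\pm$ lie on the last axis, at distance $r_1\mp u$ from $z$.

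**Lemma 10.** *Consider a 2-smooth problem, a rule of order $p\ge1$, and a query with $0<u\le r_1/2$.*

(a) *$\mathbb EW^-\le C\Lambda$.*

(b) *If $p>1$, $q\ne d$ and $u\le n^{-1/\min\{q,d\}}$, then $\mathbb E(W^+\mid D\text{ empty})\le C_*$ for every set $D$ of friends with $\mu(D)\le1/2$. The constant $C_*$ does not depend on $D$.*

**Proof.** We treat both sums together. For $W^-$, put $B^*=B^+$ and $\bar u=0$. For $W^+$, put $B^*=B^-$ and $\bar u=u$, and work with the conditional law. Let $o$ be the center of $B^*$, so that $r_1/2\le|o|\le r_1+\bar u$. In both situations the density is at most $2\beta$, and it is at least $1/\beta$ on $B^*$.

Let $x=(\xi,s)$ be a case in the sum, with radius $\rho$, and put $r=|x|$. The points of $B^*$ are enemies of $x$. Since
$$(r+|o|)^2-|x-o|^2\ge2|o|(r-|s|)\ge|o|\,|\xi|^2/r,$$
we have
$$\operatorname{dist}(x,B^*)\le r-c|\xi|^2/r+\bar u. \tag{8}$$

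The weights are bounded, so cases with $r<n^{-1/d}$ contribute at most $C$ in expectation. Divide the others into shells $H\le r<2H$, where $H=2^jn^{-1/d}\le\sqrt d$. Put
$$t_H=\bigl(nH^{(d-1)/2}\bigr)^{-2/(d+1)},\qquad T=t_H+\bar u,\qquad Y=\min\{(\rho-r)_+,H\}.$$
The weight of $x$ is at most $C(Y/H)^p$.

Let $0<\eta<H$. If $Y>\eta$, then $B(x,r+\eta)\cap B^*$ contains no case. By (8), these two balls overlap to a depth of at least $\Delta=(\eta+c|\xi|^2/H-\bar u)_+$. Both radii are at least $cH$, and $\Delta\le CH$. The intersection therefore contains a lens of thickness $c\Delta$ and width $c\sqrt{\Delta H}$, whose volume is at least $(c/n)(\Delta/t_H)^{(d+1)/2}$. It follows that
$$\Pr(Y>\eta\mid x)\le C\exp\Bigl(-c\,\frac{\eta+|\xi|^2/H}{T}\Bigr),\qquad
\mathbb E(Y^p\mid x)\le CT^p\exp\Bigl(-\frac{c|\xi|^2}{HT}\Bigr).$$

Integrating over $\xi$ and over $|s|<2H$, the expected contribution of the shell is at most
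$$CnH(HT)^{(d-1)/2}(T/H)^p=CnT^qH^{d-q}\le C(nH^d)^{-2(p-1)/(d+1)}+Cn\bar u^qH^{d-q}.$$
The first terms on the right sum to at most $C\Lambda$. The second terms vanish in (a). In (b), they sum to at most $Cnu^q$ if $q<d$, and to at most $C(un^{1/d})^q$ if $q>d$. Both quantities are bounded. $\square$

**Theorem 11.** *On every 2-smooth problem, a rule of order $p$ satisfies*
$$\begin{aligned}
&R_n\le C(\ln n/n)^{2/(d+1)}&&\text{if }p=1,\\
&cn^{-2/(d-1+2p)}\le R_n\le Cn^{-2/(d-1+2p)}&&\text{if }1<p<(d+1)/2,\\
&cn^{-1/d}\le R_n\le Cn^{-1/d}&&\text{if }p>(d+1)/2.
\end{aligned}$$
*For the maximum, $R_n\ge cn^{-1/d}$ on every 2-smooth problem and for every kernel.*

**Proof.** *Upper bounds.* Let $0<u\le r_1/2$. The ellipsoid
$$\{x:\ |x|+|x-o^+|\le r_1-u/2\}$$
lies in $B^+$. Its foci are at distance $r_1-u$, so its volume is at least $cu^{(d-1)/2}$. A case $x$ in it has $\rho\ge r_1-|x-o^+|\ge|x|+u/2$, and hence weight at least $cu^p$.

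By (2), $W^+\ge cnu^q$ except with probability $C/(nu^{(d-1)/2})\le C/(nu^q)$. By Lemma 10(a) and Markov's inequality, the error at $z$ is then at most $\min\{1,C\Lambda/(nu^q)\}$. Since $q>1$, parts (a) and (b) of Lemma 8 give $R_n\le C(\Lambda/n)^{1/q}$. This proves the first two upper bounds.

For the third, note that the rule is correct whenever $N^+\ge1$ and $N^-=0$. Thus $R_n\le2R_{n,1}\le Cn^{-1/d}$ by Theorem 9(a).

*Lower bounds.* Let $0<u\le n^{-1/\min\{q,d\}}$, and put $\ell=An^{-1/d}$ with a constant $A\ge2$. Let $D$ be the set of friends in $B(z,4\ell)$, and condition on $D$ being empty. Every enemy case in $B(z,\ell)$ then has relative distance at most $1/3$, and so weight at least $c$.

The set $B(z,\ell)\cap B^-$ contains a ball of radius $\ell/4$, so the expected number of these cases is at least $cA^d$. For large $A$, (2) gives $W^->4C_*$ with conditional probability at least $3/4$. By Lemma 10(b), $W^+\le4C_*$ with conditional probability at least $3/4$. Hence $z$ is misclassified with probability at least $c$, and Lemma 8(a) gives both lower bounds.

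For the maximum, let $0<u\le n^{-1/d}$. With probability at least $c$, the same set $D$ is empty and $B(z,\ell)$ contains an enemy case. A friendly case at distance $r\ge4\ell$ then has $\rho\le r+\ell$, and so relative distance at least $4/5$. As $\varphi(4/5)\le\varphi(1/3)$, the correct label obtains at best a tie. $\square$

In the plane, the exponent is $2/(1+2p)$ for $1<p<3/2$ and $1/2$ for $p>3/2$. A modest step from the probabilistic sum toward the maximum thus gives up the whole gain in the exponent.

### 5.4. The role of discounting

Call a rule *undiscounted* if it scores each label by a sum or a t-conorm of the values $f(|z-x_i|)$ over the cases with that label. The function $f\ge0$ must be nonincreasing and the same for both labels. It may depend on the query, the sample and the problem. This includes $k$NN with any adaptive choice of $k$, Dudani's weighted rule [4], and PossIBL with a decreasing distance-based similarity and no discounting.

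**Proposition 12.** *For each $d\ge2$ there is a 2-smooth problem on which every undiscounted rule has error at least $cn^{-1/d}$.*

**Proof.** Let $C_0$ be the ball of radius $1/4$ at the center of the cube. Let the density be constant on each class, and $2\cdot16^d$ times as large on $C_1$ as on $C_0$. Fix $z\in C_0$ with depth at most $n^{-1/d}$. For a constant $A\ge2$, consider the radii $\ell_j=2^jAn^{-1/d}\le1$, $j\ge0$. The set $C_1\cap B(z,\ell_j)$ contains a ball of radius $\ell_j/8$, so
$$\mu\bigl(C_1\cap B(z,\ell_j)\bigr)\ge2\mu\bigl(C_0\cap B(z,2\ell_j)\bigr).$$

Condition on $C_0\cap B(z,\ell_0)$ being empty. By Chebyshev's inequality, the enemy cases in $B(z,\ell_j)$ outnumber the friendly cases in $B(z,2\ell_j)$, except with probability $C(2^jA)^{-d}$. For large $A$, this holds for all $j$ with probability at least $1/2$.

Every ball around $z$ then contains at least as many enemy cases as friendly ones. So the $i$th nearest enemy is no farther away than the $i$th nearest friend, for every $i$. By monotonicity, the correct label obtains at best a tie. The queries considered have mass at least $cn^{-1/d}$. $\square$

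## 6. Summary and future work

For noise-free concepts, the aggregation operator governs both the consistency and the speed of PossIBL.

- *Consistency.* With flat kernels, every t-conorm that saturates can leave a positive limiting error, even for well-separated classes. Those that do not saturate are universally consistent in $\mathbb R^d$.
- *Speed.* On 2-smooth problems, neither discounting with the maximum nor accumulation without discounting improves on $n^{-1/d}$ in the worst case. Discounted flat kernels with a strict t-conorm reach $n^{-2/(d+1)}$, which is optimal.

Several questions remain open. We have not determined whether the logarithm in Theorem 11 is needed at $p=1$, nor the exact rate at the critical order $p=(d+1)/2$. The lower bounds for particular operators concern kernels of the form (1) and random tie-breaking; they do not cover kernels whose height also depends on the radius. Finally, label noise destroys the large balls on which the faster rates rely. It would be interesting to find a tolerant form of discounting that preserves them.
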